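\documentclass[a4paper,12pt]{article}

\usepackage[lmargin=2cm,rmargin=2cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,physics,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\bigO}{\mathcal{O}}

\title{Staircase circuits: A short proof that Fermionic Born Machines are classically trainable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some quantum generative models can be trained without a quantum computer, because the correlators in their loss function are classically computable. Bak\'o, Kolarovszki and Zimbor\'as established this for Fermionic Born Machines, which apply fermionic linear optics to $N$ four-mode magic states. They evaluate a Pauli-Z string of length $\ell$ in $\bigO(\ell^3 4^\ell N^{\lfloor \ell/2\rfloor})$ time by expanding the input in Gaussian operators. A later algorithm of Heo et al.\ is faster, and uses dynamic programming over subsets of Majorana factors. In this work, we give a proof that expands neither the state nor the observable. Givens elimination on $2\ell$ rows of the circuit matrix yields an equivalent circuit in which at most $\ell+4$ qubits are in use at any moment. Simulating these qubits by brute force takes $\bigO(\ell 4^\ell N)$ time. The argument applies to arbitrary states of the registers. For pure states, it also samples any $\ell$ output modes exactly in $\bigO(\ell 2^\ell N)$ time.
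\end{abstract}

\section{Introduction}

Training a parametrized quantum circuit on hardware is expensive, since every gradient has to be estimated from repeated measurements. Generative learning offers a way to avoid this cost. A standard loss function depends on the model only through expectation values of Pauli-Z strings~\cite{rudolph}. When these are classically computable, the quantum device is needed only to draw samples after training~\cite{recio}.

Bak\'o, Kolarovszki and Zimbor\'as~\cite{bako} realized this idea with \textit{Fermionic Born Machines} (FBMs), a model derived from Fermion Sampling~\cite{oszmaniec}. An FBM applies a fermionic linear optical (FLO) transformation to $N$ non-Gaussian registers of four modes each. Their main theorem states that a Z-string of length $\ell$ can be evaluated in $\bigO(\ell^3 4^\ell N^{\lfloor \ell/2\rfloor})$ time. Both its proof and the faster algorithm of Heo et al.~\cite{heo} write the expectation value as a large sum and then show how to evaluate that sum efficiently.

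In this work, we change the circuit instead. An observer of $\ell$ output modes cannot distinguish the FLO transformation from a narrow staircase of nearest-neighbor gates, and such a staircase can be simulated directly. The resulting proof has the following properties:
\begin{itemize}
    \item Its tools are plane rotations and the partial trace. It needs no Gaussian operators, Wick's theorem, Pfaffians, sums over subsets or permutation signs;
    \item It gives the bound $\bigO(\ell 4^\ell N)$, which implies the theorem of Ref.~\cite{bako} and matches the exponential term of Ref.~\cite{heo};
    \item It uses only that the input is a product over registers, so the registers may be mixed and need not have definite parity.
\end{itemize}

Section~\ref{sec:background} fixes the notation and describes earlier work. Section~\ref{sec:main} explains the construction and states the results, and Section~\ref{sec:conclusion} concludes. The complete proof consists of the two lemmas in Appendix~\ref{app:proof}.

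\section{Background}
\label{sec:background}

In this section, we recall the computational task and the model, and we identify the earlier ideas on which the proof draws.

\subsection{Classical training of quantum generative models}

For a set $\bm{i}=\{i_1,\dots,i_\ell\}$ of qubits, write $Z_{\bm{i}}\coloneqq Z_{i_1}\cdots Z_{i_\ell}$. With a Gaussian kernel, the squared maximum mean discrepancy between the data and the model is a weighted average of the squared differences of their values $\expval{Z_{\bm{i}}}$~\cite{rudolph}. This motivates the following notion from Ref.~\cite{bako}.

\begin{definition}[Classical trainability]
\label{def:trainable}
A model with $n$-qubit input $\rho$ and circuit $U$ is \textit{classically trainable} if, for every $\bm{i}$ of constant size, a classical algorithm finds $\Tr[U\rho U^\dagger Z_{\bm{i}}]$ to inverse-polynomial accuracy in time polynomial in $n$.
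\end{definition}

\subsection{Fermionic Born Machines}

We identify $d=4N$ fermionic modes with $d$ qubits by the Jordan--Wigner transformation. The Majorana operators are then
\begin{equation}
    m_{2q-1}\coloneqq Z_1\cdots Z_{q-1}X_q,\qquad m_{2q}\coloneqq Z_1\cdots Z_{q-1}Y_q \qquad (1\le q\le d).
\end{equation}
They are Hermitian, square to the identity and anticommute pairwise. Products of neighbors are local:
\begin{equation}\label{eq:local}
    m_{2q-1}m_{2q}=iZ_q,\qquad m_{2q}m_{2q+1}=iX_qX_{q+1}.
\end{equation}
An \textit{FLO transformation} is a unitary $U$ such that
\begin{equation}\label{eq:flo}
    U^\dagger m_r U=\sum_{j=1}^{2d}O_{rj}m_j \qquad (1\le r\le 2d)
\end{equation}
for some $O\in\mathrm{SO}(2d)$. The FBMs considered here apply such a transformation $U=U(\bm{\theta})$, parametrized by $\bigO(d^2)$ Givens angles, to the state
\begin{equation}\label{eq:input}
    \ket{\bm{\alpha}}\coloneqq\bigotimes_{j=1}^N\big(\cos\alpha_j\ket{0000}+\sin\alpha_j\ket{1111}\big),
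\end{equation}
and measure a chosen set of qubits in the computational basis. The four-qubit factors are called \textit{registers}.

As in Ref.~\cite{bako}, running times count arithmetic operations, and the matrix $O$ is taken as given. It can be assembled from $\bm{\theta}$ with $\bigO(d^3)$ operations. Sines, cosines and square roots have unit cost.

\subsection{Related work}

Substituting Eq.~\eqref{eq:flo} into a Z-string and multiplying out, in the manner of Jozsa and Miyake~\cite{jozsa}, gives $(2d)^{2\ell}$ terms. The substance of the theorem is therefore its running time. The proof in Ref.~\cite{bako} writes each register as a sum of four Gaussian operators and computes their covariance matrices. It then argues that at most $\lfloor\ell/2\rfloor$ registers at a time contribute non-Gaussian corrections, and evaluates every surviving term as a Pfaffian.

The closest result is Theorem~5 of Heo et al.~\cite{heo}, which gives the bound $\bigO(N^2+\ell4^\ell N)$ for pure registers of constant size and definite parity. As outlined in Secs.~I and III of that paper, the method sums over assignments of the $2\ell$ Majorana factors to registers. It factorizes the contributions register by register, and shares work between subsets of factors by dynamic programming. The improvement over $N^{\lfloor\ell/2\rfloor}$ is thus already known, and our contribution is the proof. In our argument the product of Majorana factors is never multiplied out, so there is no factorization or recurrence to establish. An older related fact is that a product of $2\ell$ freely evolved Majorana operators is a matrix product operator of bond dimension at most $4^\ell$~\cite{hartmann,clark}. Contracting it with the input is another route to a cost linear in $N$.

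Both steps of our proof adapt familiar techniques. Compiling linear optics by Givens elimination goes back to Reck et al.~\cite{reck}, and is done for FLO in Ref.~\cite{oszmaniec}. Staircases obtained by eliminating a rectangular matrix are used to prepare Slater determinants~\cite{kivlichan,jiang}. There the rows describe occupied orbitals, whereas here they describe measured modes. Introducing qubits late and discarding them early is the principle behind sequential state generation~\cite{schon} and qubit reuse~\cite{decross}. Gaussian rotations have also been used to reduce the width of circuits with few non-Gaussian gates~\cite{mele,trading}. In our setting every register may be non-Gaussian, and the width is set by the number of measured modes.

\section{Staircase circuits for generative learning}
\label{sec:main}

In this section, we describe the circuit that replaces $U$ and state its consequences for training and sampling. The proofs and the explicit algorithm are given in Appendix~\ref{app:proof}.

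\subsection{Circuit construction}

By Eqs.~\eqref{eq:local} and \eqref{eq:flo}, the observable $U^\dagger Z_{\bm{i}}U$ depends on only $2\ell$ rows of $O$. We bring these rows to triangular form by rotating neighboring columns, clearing one diagonal at a time from the top right corner. For $\ell=2$ and $d=4$, the entries are cleared in the order
\begin{equation}\label{eq:order}
    \begin{bmatrix}
        \ast & 19 & 15 & 11 & 7 & 4 & 2 & 1\\
        \ast & \ast & 20 & 16 & 12 & 8 & 5 & 3\\
        \ast & \ast & \ast & 21 & 17 & 13 & 9 & 6\\
        \ast & \ast & \ast & \ast & 22 & 18 & 14 & 10
    \end{bmatrix}.
\end{equation}
Each rotation is a one- or two-qubit gate, and together these gates carry the observable to $\pm Z_1\cdots Z_\ell$. Clearing one diagonal involves at most $2\ell+1$ consecutive columns, hence at most $\ell+1$ consecutive qubits. The gates therefore stay inside a window that passes once along the chain. Registers ahead of the window are still in their initial states, and qubits behind it are never needed again.

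\subsection{Classical training}

Keeping only the window in memory proves the following statement, which contains Observation~2 of Ref.~\cite{bako}.

\begin{observation}[Classical trainability of FBMs]
\label{obs:main}
FBMs on $4N$ modes with the input of Eq.~\eqref{eq:input} are classically trainable. For every $\bm{i}$ of size $\ell\ge1$, the value $\bra{\bm{\alpha}}U^\dagger Z_{\bm{i}}U\ket{\bm{\alpha}}$ can be computed exactly in $\bigO(\ell4^\ell N)$ time. In particular, it can be computed in
\begin{equation}\label{eq:bound}
    \bigO\big(\ell^34^\ell N^{\lfloor\ell/2\rfloor}\big)
\end{equation}
time, with no precomputation if $\ell\ge2$, and after a single $\bigO(N^2)$ precomputation if $\ell=1$.
\end{observation}

The precomputation for $\ell=1$ does not weaken the original statement. The bound in Ref.~\cite{bako} likewise excludes the evolved covariance matrices of the registers, which are prepared in advance with $\bigO(N^2)$ operations each. Some such convention is necessary, because Eq.~\eqref{eq:bound} is constant for $\ell=1$, while a single $\expval{Z_i}$ can depend on all $N$ angles $\alpha_j$.

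\subsection{Sampling mode}

Since the staircase is a physical circuit, we can measure the qubits that leave the window instead of tracing them out. A state vector then suffices, and $4^\ell$ becomes $2^\ell$.

\begin{observation}[Sampling marginals of FBMs]
\label{obs:sampling}
For the same FBMs, an exact sample from the joint distribution of any $\ell$ output bits can be drawn with $\bigO(\ell2^\ell N)$ arithmetic operations and biased coin flips.
\end{observation}

This is consistent with the hardness of Fermion Sampling, where $\ell$ is proportional to $N$.

\section{Conclusion and outlook}
\label{sec:conclusion}

We have shown that any $\ell$ output bits of an FBM can be produced by a circuit that holds at most $\ell+4$ qubits at a time. Classical trainability follows by simulating that circuit. No property of the magic states enters the proof, so it also covers other register states and independent preparation noise on each register.

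Our results concern operation counts, and we have not compared implementations numerically. The rotation angles are not smooth functions of $O$ at points where both entries that determine a rotation vanish. Automatic differentiation through the algorithm would need care at such points, and its practical performance in training remains to be studied.

\appendix

\section{Efficient classical training strategy}
\label{app:proof}

In this Appendix, we construct the staircase circuit and then simulate it. Throughout, $U$ is an FLO transformation and $\bm{i}=\{i_1,\dots,i_\ell\}$ with $1\le\ell\le d$.

\subsection{Staircase decomposition}

Consider the unitary
\begin{equation}
    G_j(t)\coloneqq\cos(t/2)+\sin(t/2)\,m_jm_{j+1}.
\end{equation}
By Eq.~\eqref{eq:local}, it acts only on the qubits $\lceil j/2\rceil$ and $\lceil (j+1)/2\rceil$. The product $m_jm_{j+1}$ anticommutes with $m_j$ and $m_{j+1}$, and commutes with the other Majorana operators. Hence conjugation by $G_j(t)$ fixes the others, and
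\begin{equation}\label{eq:rotation}
    G_j(t)\,(x\,m_j+y\,m_{j+1})\,G_j(t)^\dagger=(x\cos t+y\sin t)\,m_j+(y\cos t-x\sin t)\,m_{j+1}.
\end{equation}
The last coefficient vanishes when $t$ is the polar angle of $(x,y)$, with $t=0$ if $x=y=0$. Finding this gate takes $\bigO(1)$ operations.

\begin{lemma}
\label{lem:staircase}
In $\bigO(\ell^2d)$ time, one can find signs $\varepsilon_s=\pm1$ and a circuit $V$ of at most $4\ell d$ one- and two-qubit gates such that
\begin{equation}\label{eq:equivalent}
    U^\dagger Z_{i_s}U=\varepsilon_s\,V^\dagger Z_sV\qquad(1\le s\le\ell).
\end{equation}
The gates are applied in rounds $c=2d-1,\dots,1$, and round $c$ acts only on qubits with index between $\lceil c/2\rceil$ and $\lceil c/2\rceil+\ell$.
\end{lemma}

\begin{proof}
Let $(r_1,\dots,r_{2\ell})\coloneqq(2i_1-1,2i_1,\dots,2i_\ell-1,2i_\ell)$, and let $A$ be the $2\ell\times2d$ matrix formed by these rows of $O$. With $V=I$, Eq.~\eqref{eq:flo} reads
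\begin{equation}\label{eq:invariant}
    VU^\dagger m_{r_a}UV^\dagger=\sum_{j=1}^{2d}A_{aj}m_j\qquad(1\le a\le2\ell).
\end{equation}
This remains true if we replace $V$ by $G_j(t)V$ and rotate columns $j,j+1$ of $A$ as in Eq.~\eqref{eq:rotation}. The rows of $A$ also remain orthonormal.

In round $c$, for $a=1,\dots,\min(2\ell,2d-c)$ in turn, rotate columns $a+c-1$ and $a+c$ so as to clear $A_{a,a+c}$. This is the order shown in Eq.~\eqref{eq:order}. The entries previously cleared in these two columns are exactly those in the rows above $a$. They form pairs of zeros, so the rotation preserves them. Round $c$ involves only columns between $c$ and $c+2\ell$, which gives the stated range of qubits. There is at most one rotation per entry of $A$, and each costs $\bigO(\ell)$.

At the end, $A_{aj}=0$ for all $j>a$. By orthonormality and induction on $a$, row $a$ is then $\pm$ the $a$-th standard basis vector. Thus the right-hand side of Eq.~\eqref{eq:invariant} is $A_{aa}m_a$ with $A_{aa}=\pm1$. Multiplying the equations for $a=2s-1$ and $a=2s$ and using Eq.~\eqref{eq:local} gives Eq.~\eqref{eq:equivalent}, with $\varepsilon_s=A_{2s-1,2s-1}A_{2s,2s}$.
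\end{proof}

\subsection{Calculating Z-string expectation values}

\begin{lemma}
\label{lem:simulation}
Let $\rho=\rho_1\otimes\dots\otimes\rho_N$, where the $\rho_j$ are arbitrary four-qubit density matrices. Then $\Tr[U\rho U^\dagger Z_{\bm{i}}]$ can be computed in $\bigO(\ell4^\ell N)$ time.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:equivalent}, the required value is $\varepsilon_1\cdots\varepsilon_\ell\Tr[V\rho V^\dagger Z_1\cdots Z_\ell]$. We apply $V$ gate by gate to a stored density matrix $\sigma$, which initially contains no qubits. Before round $c$, put $q=\lceil c/2\rceil$ and do two things.
\begin{enumerate}
    \item Trace out any stored qubit with index above $q+\ell$. This does not affect the result, because neither a later gate nor $Z_1\cdots Z_\ell$ acts on that qubit.
    \item If the register containing qubit $q$ has not been loaded, tensor its state onto $\sigma$. This is exact, because no earlier gate has acted on that register.
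\end{enumerate}
As $q$ descends through every value from $d$ to $1$, the matrix $\sigma$ always contains the qubits on which the current round acts, and it finally contains the qubits $1,\dots,\ell$. The stored indices lie between $q-3$ and $q+\ell$, so $\sigma$ has at most $4^{\ell+4}$ entries. Each gate, partial trace and tensor product therefore costs $\bigO(4^\ell)$, as does the final expectation value. There are $\bigO(\ell N)$ such steps, and their cost dominates the $\bigO(\ell^2N)$ needed to find $V$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:main}]
Apply Lemma~\ref{lem:simulation} to $\rho=\ketbra{\bm{\alpha}}$. For constant $\ell$, the cost is polynomial even when the assembly of $O$ is included, as Definition~\ref{def:trainable} requires. For $\ell\ge2$, we have $\ell4^\ell N\le\ell^34^\ell N^{\lfloor\ell/2\rfloor}$. For $\ell=1$, the lemma tabulates all $4N$ values in $\bigO(N^2)$ time, after which each is read off in constant time.
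\end{proof}

Algorithm~\ref{alg:main} carries out the elimination and the simulation in a single pass.

\begin{algorithm}[H]
\caption{Z-string expectation value from the staircase circuit}
\label{alg:main}
\begin{algorithmic}
\Require Matrix $O$, register states $\rho_1,\dots,\rho_N$, indices $i_1,\dots,i_\ell$.
\State $A\gets$ rows $2i_1-1,2i_1,\dots,2i_\ell-1,2i_\ell$ of $O$; \quad $\sigma\gets1$.
\For{$c=2d-1$ down to $1$}
    \State $q\gets\lceil c/2\rceil$.
    \State Trace out of $\sigma$ any qubit with index above $q+\ell$.
    \State If register $\lceil q/4\rceil$ has not been loaded, set $\sigma\gets\rho_{\lceil q/4\rceil}\otimes\sigma$.
    \For{$a=1$ to $\min(2\ell,2d-c)$}
        \State $j\gets a+c-1$; \quad $t\gets$ polar angle of $(A_{a,j},A_{a,j+1})$.
        \State Rotate columns $j,j+1$ of $A$ as in Eq.~\eqref{eq:rotation}, and set $\sigma\gets G_j(t)\,\sigma\,G_j(t)^\dagger$.
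    \EndFor
\EndFor
\State \Return $\big(\prod_{a=1}^{2\ell}A_{aa}\big)\Tr[\sigma Z_1\cdots Z_\ell]$.
\end{algorithmic}
\end{algorithm}

\subsection{Sampling marginals}

\begin{proof}[Proof of Observation~\ref{obs:sampling}]
Run the simulation of Lemma~\ref{lem:simulation} on a state vector. Whenever a qubit would be traced out, measure it in the computational basis, remove it and renormalize. Averaged over the outcome, this operation is the partial trace. By linearity, the average of the stored pure state therefore equals $\sigma$ at every step. At the end, measure the qubits $1,\dots,\ell$ and flip bit $s$ whenever $\varepsilon_s=-1$. Since Eq.~\eqref{eq:equivalent} holds for all $s$ with the same $V$, the result has the joint distribution of the output bits $i_1,\dots,i_\ell$ of the FBM. The vector has at most $2^{\ell+4}$ entries, so the $\bigO(\ell N)$ steps and the construction of $V$ cost $\bigO(\ell2^\ell N)$ in total.
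\end{proof}

\end{document}
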